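\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\trace}{\mathrm{Tr}}

\begin{document}
\title{A Short Proof of NP-Hardness for Joint Precoder Optimization and
Base Station Selection in an Uplink Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the uplink of a heterogeneous network, the throughput depends both on
how the users transmit and on which base stations (BSs) serve them. Hong
and Luo proved that maximizing the weighted sum rate over these two
choices, with interference treated as noise, is strongly NP-hard. In this
paper we give a simpler proof of their theorem. We turn a graph with $M$
edges and independence number $\alpha$ into a network whose maximum sum
rate is exactly $3M+\alpha$. The network has single-antenna nodes, unit
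weights, unit noise powers, unit power budgets and channel coefficients in
$\{0,1\}$. Its analysis consists of sorting the transmit powers and
expanding one cubic polynomial. Together with a known result on graphs of
degree at most three, the same reduction shows that the problem has no
polynomial time approximation scheme unless $\mathrm{P}=\mathrm{NP}$.
\end{abstract}

\section{Introduction}

Consider an uplink network in which many base stations (BSs) share one
frequency band and their coverage areas overlap. To maximize the
throughput, the operator must select a serving BS and a linear precoder
for every user. The two decisions are coupled: the precoders determine the
interference at each BS, and the interference determines which BS is best
for a user. A basic question is whether they can be optimized jointly in
polynomial time.

When the user-BS association is fixed, Luo and Zhang \cite{LuoZhang} showed
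by a reduction from the independent set problem that sum rate maximization
is NP-hard, even with a single antenna at each node. As Hong and Luo
\cite{HongLuo} explain, results of this type do not settle the joint
problem. They rely on strong cross links, and a user who is free to choose
its BS can use such a link for its own data. Nor does the presence of
discrete variables imply hardness. References \cite{Hanly,YatesHuang}
solve the joint association and power control problem globally when the
goal is to meet given quality targets with minimum power. Reference
\cite{LiuSunLuoLi} shows that the joint uplink problem under the max-min
criterion is solvable in polynomial time for single-antenna users.

For the weighted sum rate (WSR) criterion, the question was answered by
Hong and Luo \cite[Theorem~1]{HongLuo}, who proved that the joint uplink
problem is strongly NP-hard. Downlink counterparts appear in
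\cite{Sanjabi,SunHongLuo}. The proof in \cite{HongLuo}, which is the only
proof of the uplink theorem that we know of, starts from 3-SAT. Each
Boolean variable becomes a pair of users competing for one BS, and each
clause becomes a user choosing among three BSs. Three steps are then needed
to recover a truth assignment. The first applies a characterization of the
two-user rate region from \cite{Charafeddine} to each competing pair. The
second uses an exchange argument and a derivative calculation to exclude
optimal solutions in which a variable user transmits to a clause BS. The
third examines when the resulting rate bounds are tight.

In this paper, we prove the same theorem with a network for which none of
these steps is needed. We make two contributions.
\begin{enumerate}
\item We give a short reduction from the independent set problem. Each
vertex of the graph becomes a user with a private, interference-free BS,
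and all nonzero links have the same strength. We bound the rates of the
users one at a time, and the bounds hold for \emph{every} association and
\emph{every} power allocation. Consequently we never have to determine the
structure of an optimal solution. As in \cite{HongLuo}, the network has
single-antenna nodes and unit weights, noise powers and power budgets. In
addition, its channel coefficients are all $0$ or $1$. The only outside
fact used is the NP-completeness of the independent set problem.

\item The reduction determines the optimal sum rate exactly for every
graph. Combining it with the known hardness of approximating independent
sets in graphs of degree at most three, we show that the sum rate cannot be
approximated arbitrarily well in polynomial time unless
$\mathrm{P}=\mathrm{NP}$.
\end{enumerate}

We remark that three ingredients come from earlier work. The use of
independent sets for sum rate problems goes back to \cite{LuoZhang}. A user
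that chooses among several BSs, each disturbed by one other user, is the
clause device of \cite{HongLuo}. Extracting an independent set from an
ordering of the vertices is familiar from the probabilistic proof of the
Caro--Wei bound \cite{AlonSpencer}. The simplification lies in discarding
the competing pairs and instead charging the rate of a user to the loss it
causes to three others. Reference \cite{HongLuo} also develops a pricing
game for finding stationary solutions. That part is independent of the
complexity theorem and is not treated here.

Section~\ref{secSystem} describes the model and states the results.
Section~\ref{secProof} contains the complete proof of the theorem, and
Section~\ref{secConclusion} concludes. The approximation result is derived
in the Appendix.

{\it Notations}: For a matrix $\mathbf{X}$, we write $\mathbf{X}^H$,
$\trace(\mathbf{X})$ and $\det(\mathbf{X})$ for its conjugate transpose,
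trace and determinant, and $\mathbf{X}\succeq 0$ if it is Hermitian
positive semidefinite. The identity matrix is $\mathbf{I}$. The size of a
finite set $\mathcal{A}$ is $|\mathcal{A}|$. All logarithms are to base
$2$.

\section{System Model and Complexity Results}\label{secSystem}

We use the model of \cite{HongLuo}. A set $\mathcal{N}$ of users transmits
to a set $\mathcal{Q}$ of BSs. The channel matrix from user $n$ to BS $q$
is $\mathbf{H}_{q,n}$, and the noise power at BS $q$ is $\sigma_q^2>0$.
User $n$ has a weight $w_n\ge 0$ and a power budget $\bar p_n$. It is
served by a BS $a_n\in\mathcal{Q}$, and its linear precoder is described by
the transmit covariance matrix $\mathbf{S}_n$. With interference treated as
noise, its rate is
\begin{align}
R_n=\log\det\bigg(\mathbf{I}+
\mathbf{H}_{a_n,n}\mathbf{S}_n\mathbf{H}_{a_n,n}^H
\Big(\sigma_{a_n}^2\mathbf{I}+\sum_{m\ne n}
\mathbf{H}_{a_n,m}\mathbf{S}_m\mathbf{H}_{a_n,m}^H\Big)^{-1}\bigg).
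\label{eqRate}
\end{align}
The joint WSR maximization problem is
\begin{align}
\max_{\mathbf{S},\mathbf{a}}\quad&\sum_{n\in\mathcal{N}}w_nR_n\tag{SYS}\\
\textrm{s.t.}\quad&\mathbf{S}_n\succeq 0,\quad
\trace(\mathbf{S}_n)\le\bar p_n,\quad a_n\in\mathcal{Q},\quad
\forall~n\in\mathcal{N}.\nonumber
\end{align}

Call a network \emph{binary} if every node has one antenna,
$w_n=\bar p_n=\sigma_q^2=1$ for all $n$ and $q$, and every channel
coefficient $h_{q,n}$ is $0$ or $1$. We say that BS $q$ \emph{hears} user
$n$ if $h_{q,n}=1$. In a binary network, $\mathbf{S}_n$ is a scalar power
$p_n\in[0,1]$, and \eqref{eqRate} becomes
\begin{align}
R_n=\log\bigg(1+\frac{h_{a_n,n}\,p_n}{1+\sum_{m\ne n}h_{a_n,m}\,p_m}\bigg)
\le\log(1+p_n)\le 1.\label{eqScalar}
\end{align}

The first sentence of the following statement is
\cite[Theorem~1]{HongLuo}.

\begin{theorem}\label{thmNP}
{\it Problem (SYS) is strongly NP-hard. Even for binary networks in which
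each BS hears at most two users, it is NP-hard to find an optimal pair
$(\mathbf{S},\mathbf{a})$, and it is NP-hard to decide whether the optimal
value reaches a given integer.}
\end{theorem}

Our reduction starts from the independent set problem. Let
$G=(\mathcal{V},\mathcal{E})$ be a simple graph. A set
$\mathcal{I}\subseteq\mathcal{V}$ is \emph{independent} if no edge has both
endpoints in $\mathcal{I}$, and $\alpha(G)$ denotes the largest size of
such a set. Given $G$ and a positive integer $K\le|\mathcal{V}|$, deciding
whether $\alpha(G)\ge K$ is NP-complete \cite{GareyJohnson}.

The reduction also has the following consequence, which is proved in the
Appendix.

\begin{corollary}\label{corAPX}
{\it There is a constant $\epsilon>0$ such that, unless
$\mathrm{P}=\mathrm{NP}$, no polynomial time algorithm finds for every
binary network a feasible solution of (SYS) whose sum rate is at least
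$1-\epsilon$ times the optimum.}
\end{corollary}

Note that hardness carries over to any fixed numbers of transmit and
receive antennas. Place $h_{q,n}$ in the $(1,1)$ entry of
$\mathbf{H}_{q,n}$ and zeros elsewhere. Then \eqref{eqRate} reduces to
\eqref{eqScalar} with $p_n=[\mathbf{S}_n]_{1,1}$, which ranges over
$[0,1]$.

\section{Proof of Theorem~\ref{thmNP}}\label{secProof}

\subsection{Construction of the Network}

Given $G=(\mathcal{V},\mathcal{E})$, we build a binary network with
$|\mathcal{V}|+3|\mathcal{E}|$ users and $|\mathcal{V}|+6|\mathcal{E}|$
BSs.
\begin{itemize}
\item For each vertex $v$ there is a \emph{vertex user} $v$, and a BS $b_v$
that hears only $v$.
\item For each edge $\{u,v\}$ there are three \emph{edge users}. Each such
user $k$ has two BSs of its own: $b_{k,u}$ hears only $k$ and $u$, and
$b_{k,v}$ hears only $k$ and $v$.
\end{itemize}
With an arrow from a user to a BS that hears it, each of the three users
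$k$ of the edge $\{u,v\}$ sits in the pattern
\begin{align}
b_u\longleftarrow u\longrightarrow b_{k,u}\longleftarrow k
\longrightarrow b_{k,v}\longleftarrow v\longrightarrow b_v.\nonumber
\end{align}

\subsection{Analysis of the Sum Rate}

We claim that the maximum sum rate of this network is
\begin{align}
R^*=3|\mathcal{E}|+\alpha(G).\label{eqClaim}
\end{align}

{\bf Step 1)} Let $\mathcal{I}$ be an independent set. Assign each vertex
user $v$ to $b_v$, with power $1$ if $v\in\mathcal{I}$ and power $0$
otherwise. Every edge has an endpoint $u\notin\mathcal{I}$. Assign each
user $k$ of that edge to $b_{k,u}$, with power $1$. No transmitting user
suffers interference, so the sum rate is $3|\mathcal{E}|+|\mathcal{I}|$. In
particular, the value in \eqref{eqClaim} is attained.

{\bf Step 2)} Conversely, take any feasible powers and any association.
List the vertices in order of nondecreasing power, breaking ties
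arbitrarily. Let $\mathcal{I}$ be the set of vertices that have no neighbor
later in the list. The earlier endpoint of an edge is never in
$\mathcal{I}$, so $\mathcal{I}$ is independent.

For each $v\notin\mathcal{I}$, choose an edge $e(v)$ joining $v$ to a later
vertex. These edges are distinct, because $v$ is the earlier endpoint of
$e(v)$. Fix such a $v$ and put $x=p_v\in[0,1]$. Both endpoints of $e(v)$
have power at least $x$. A user of $e(v)$ therefore meets interference at
least $x$ at both BSs that hear it, and it gets rate $0$ at any other BS.
Using \eqref{eqScalar} for user $v$, we see that $v$ and the three users of
$e(v)$ have total rate at most
\begin{align}
\log(1+x)+3\log\Big(1+\frac{1}{1+x}\Big)
=\log\frac{(2+x)^3}{(1+x)^2}\le 3,\label{eqKey}
\end{align}
where the inequality holds since
$8(1+x)^2-(2+x)^3=x(4+2x-x^2)\ge 0$.

Thus each chosen edge, together with its vertex $v\notin\mathcal{I}$,
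contributes at most $3$ to the sum rate. By \eqref{eqScalar}, every other
edge contributes at most $3$, and every vertex in $\mathcal{I}$ at most
$1$. Hence
\begin{align}
\sum_{n\in\mathcal{N}}R_n\le 3|\mathcal{E}|+|\mathcal{I}|,\label{eqUpper}
\end{align}
which proves \eqref{eqClaim}.

By \eqref{eqClaim}, $\alpha(G)\ge K$ if and only if
$R^*\ge 3|\mathcal{E}|+K$. By \eqref{eqUpper}, sorting the powers of any
optimal solution yields a maximum independent set. The network is built in
polynomial time, all of its numerical data are $0$ or $1$, and the
threshold is at most the number of users. This establishes strong
NP-hardness and completes the proof of Theorem~\ref{thmNP}.
\hfill$\blacksquare$

\section{Conclusion}\label{secConclusion}

In this paper, we have reproved the theorem of Hong and Luo that joint
precoder optimization and BS selection for uplink WSR maximization is
strongly NP-hard. The argument rests on one observation, expressed by
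\eqref{eqKey}: when two adjacent vertex users both transmit, the weaker one
gains no more than the three users of their edge lose. The resulting
formula for the optimal sum rate also rules out a polynomial time
approximation scheme unless $\mathrm{P}=\mathrm{NP}$. Because of the
additive term $3|\mathcal{E}|$, we obtain only a small constant gap, and we
have not determined the best approximation ratio for (SYS).

\appendices

\section{Proof of Corollary~\ref{corAPX}}

\begin{IEEEproof}
The maximum independent set problem is APX-complete on graphs of maximum
degree at most three \cite{AlimontiKann,BermanFujito}. We use this in the
following form: there is a constant $\delta>0$ such that, unless
$\mathrm{P}=\mathrm{NP}$, no polynomial time algorithm finds in every such
graph $G$ an independent set of size at least $(1-\delta)\alpha(G)$.

For these graphs $|\mathcal{E}|\le 3|\mathcal{V}|/2$. Repeatedly selecting
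a vertex and deleting it together with its neighbors shows that
$\alpha(G)\ge|\mathcal{V}|/4$. Hence $|\mathcal{E}|\le 6\alpha(G)$, and
\eqref{eqClaim} gives $R^*\le 19\alpha(G)$.

Let $\epsilon=\delta/19$. Suppose that a polynomial time algorithm returns
a feasible solution, with powers given as rational numbers, whose sum rate
is at least $(1-\epsilon)R^*$. Step~2 of Section~\ref{secProof} converts it
in polynomial time into an independent set $\mathcal{I}$. By
\eqref{eqUpper} and \eqref{eqClaim},
\begin{align}
|\mathcal{I}|\ge(1-\epsilon)R^*-3|\mathcal{E}|
=\alpha(G)-\epsilon R^*\ge(1-\delta)\alpha(G).\nonumber
\end{align}
Such an algorithm would therefore imply $\mathrm{P}=\mathrm{NP}$.
\end{IEEEproof}

\end{document}
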